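\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\HH}{\mathbb H}
\newcommand{\pl}{\operatorname{pl}_y}
\newcommand{\fid}{\operatorname{fid}_y}
\newcommand{\cc}{\operatorname{cc}_y}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inferential Models with Per-Observation Associations\\ and One Random Set: A Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every confidence curve comes from an inferential model if the association may be built from the curve itself. We ask what is lost when the same association is applied to each observation separately and one predictive random set serves all parameter values. We consider the mean of $n$ independent observations from an arbitrary density on $[0,1]^d$, and optimize over all such associations and random sets. The worst-case distance at which false parameter values are excluded is of order $n^{-1/2}$ if and only if $d\le 3$, and is of order $n^{-2/d}$ for $d\ge5$. The worst-case radius of the principal assertions around the sample mean is of order $n^{-1/2}$ if and only if $d=1$, and is of order $n^{-1/d}$ for $d\ge3$. Unrestricted confidence curves attain $n^{-1/2}$ in both senses for every fixed $d$.
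\end{abstract}

\noindent{\bf keywords}
Confidence curve, Data generating equation, Fiducial inference, Inferential model, Minimax rate

\section{Introduction}

An inferential model (IM) ties the data and the parameter to an auxiliary variable with a known distribution, and predicts that variable by a random set \citep{ML13}. The result is a belief function with a finite sample frequentist guarantee. For a random sample the natural starting point is a data generating equation (DGE) $Y_i=G_\theta(U_i)$, $i=1,\dots,n$, as in generalized fiducial inference \citep{H16}. For real observations, the quantile equation $Y_i=F^{-1}(U_i)$ supports fully nonparametric inference of both kinds \citep{MZL10,CH19}.

A confidence curve (CC) is a nested family of confidence sets at all levels \citep{B61,SH16}. \citet{CH22} showed that an IM is described by its principal assertions, which form a CC. They also pointed out that these assertions are linked across the data sets that might have been observed, because all of them come from the same sets of auxiliary values.

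Two converses suggest that this link is harmless. Theorem 4.1 of \citet{CH22} recovers any CC from one random set, but uses the CC itself as the association. \citet{M17} keeps the DGE, subject to a compatibility condition, but uses a different random set for each parameter value. We ask what can be achieved with neither device, when the DGE and the single random set are both chosen as well as possible.

High-dimensional auxiliary variables are known to be awkward to predict, and this motivated the dimension reductions of \citet{ML15a,ML15b}. More recently, \citet{MW24} proved asymptotic efficiency for likelihood based IMs, which are calibrated separately at each parameter value. \citet{R26} found the single random set with the smallest average volume for a given smooth, fully identified parametric association. We know of no earlier lower bound on the rate of convergence that holds over all DGEs and all random sets.

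We prove such bounds for the mean of an unknown density on $[0,1]^d$. We measure accuracy by the \emph{resolution}, the distance at which false values are excluded, and by the \emph{width}, the radius of the principal assertions around the sample mean. Their best worst-case orders are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
 & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\ \hline
resolution & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & critical & $n^{-2/d}$\\
width & $n^{-1/2}$ & critical & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/d}$
\end{tabular}
\end{center}
In the critical cases the rate $n^{-1/2}$ is impossible, and it is missed by at most a power of $\log n$.

Exponents of this kind are familiar from estimating a whole distribution in Wasserstein distance \citep{D69,AKT84} and from testing in that distance \citep{DNNR11,DLW17}. Here they appear although the target is only a mean. The reason is that one set of auxiliary values must work for all densities simultaneously.

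Section~\ref{s:def} sets up the problem and states the main theorem. Section~\ref{s:lower} proves the polynomial lower bounds, and Section~\ref{s:upper} constructs IMs that attain them. The two critical dimensions are treated in Section~\ref{s:crit}. Section~\ref{s:disc} discusses the scope of the results and what remains open.

\section{Inferential models for a mean}\label{s:def}

Let $\Theta$ be the set of all Lebesgue probability densities on $[0,1]^d$. Under $P_\theta$ the data $Y=(Y_1,\dots,Y_n)$ are independent with density $\theta$. We write $m(\theta)$ for the mean, $\bar y$ for the sample mean, and $|\cdot|$ for the maximum norm on $\mathbb R^d$. Two numbers $0<\beta<\alpha<1$ are fixed throughout.

{\em Association-step:} Choose a standard Borel probability space $(\calU,\lambda)$ and Borel maps $G_\theta:\calU\to[0,1]^d$ such that $G_\theta$ has density $\theta$ under $\lambda$. The association is
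\begin{equation}\label{eq:dge}
Y_i=G_\theta(U_i),\quad i=1,\dots,n,\qquad U=(U_1,\dots,U_n)\sim\lambda^n,
\end{equation}
abbreviated $Y=G_\theta(U)$. No regularity in $\theta$ is required, and all choices may depend on $n$ and $d$.

{\em Predict-step:} Choose a random set $\calS\subset\calU^n$, depending on neither $y$ nor $\theta$. We require that $\gamma(u)=P(u\in\calS)$ be Borel and satisfy the usual validity condition
\begin{equation}\label{eq:valid}
P(\gamma(U)\le t)\le t,\qquad 0<t<1.
\end{equation}
Then $S_\alpha=\{u:\gamma(u)>1-\alpha\}$ has $\lambda^n(S_\alpha)\ge\alpha$.

{\em Combine-step:} Put $\Theta_y(S)=\{\theta: y=G_\theta(u)\text{ for some }u\in S\}$. The belief in $A\subset\Theta$ is the probability that $\Theta_y(\calS)\subset A$, given $\Theta_y(\calS)\ne\emptyset$. The plausibility $\pl(A)$ is one minus the belief in the complement. Following \citet{CH22}, we call
\[
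A_{\alpha,y}=\Theta_y(S_\alpha)
\]
the principal assertion. The event $\{\theta\in A_{\alpha,Y}\}$ is analytic, so its probability is well defined.

Every $\theta\in A_{\alpha,y}$ has $\pl(\{\theta\})>1-\alpha$. Hence every assertion with belief at least $\alpha$ contains $A_{\alpha,y}$, whether or not $\calS$ is nested.

\begin{definition}
The \emph{resolution} and the \emph{width} of the IM are
\begin{align*}
r&=\sup\{|m(\theta)-m(\theta')| : P_{\theta'}(\theta\in A_{\alpha,Y})>\beta\},\\
w&=\sup\{|m(\theta)-\bar y| : y\in([0,1]^d)^n,\ \theta\in A_{\alpha,y}\}.
\end{align*}
Their infima over all DGEs \eqref{eq:dge} and all random sets satisfying \eqref{eq:valid} are denoted by $r_{n,d}$ and $w_{n,d}$.
\end{definition}

The resolution is the classical criterion of false coverage and refers to no particular estimator. The width describes the IM as an error bar on $\bar y$. Both make sense for any family of confidence sets.

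\begin{example}\label{ex:hoeff}
By Hoeffding's inequality, $\cc(\theta)=\{1-2d\exp(-2n|\bar y-m(\theta)|^2)\}_+$ is a conservative CC. Put $\rho(t)=\{\log(2d/t)/(2n)\}^{1/2}$. The level $\alpha$ sets of this CC have width at most $\rho(1-\alpha)$ and resolution at most $\rho(1-\alpha)+\rho(\beta)$.
\end{example}

\begin{theorem}\label{thm:main}
For fixed $d$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $r_{n,d}\asymp n^{-1/2}$ for $d\le3$, and $r_{n,d}\asymp n^{-2/d}$ for $d\ge5$. The sequence $\sqrt n\,r_{n,4}$ tends to infinity and is $O(\log^{3/2}n)$.
\item[(b)] $w_{n,1}\asymp n^{-1/2}$, and $w_{n,d}\asymp n^{-1/d}$ for $d\ge3$. The sequence $\sqrt n\,w_{n,2}$ tends to infinity and is $O(\log n)$.
\end{enumerate}
If $d$ varies with $n$, then each of $r_{n,d}\to0$ and $w_{n,d}\to0$ is equivalent to $d=o(\log n)$.
\end{theorem}

By comparison, the CC of Example~\ref{ex:hoeff} is consistent as soon as $\log d=o(n)$. Theorem~\ref{thm:main} follows by combining Theorems~\ref{thm:lower}, \ref{thm:upper}, \ref{thm:two} and \ref{thm:four} below.

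The proofs start from a reformulation of the link between data sets. For a probability measure $\mu$ on $\calU$ define
\[
\Delta(\mu)=\sup_{\theta\in\Theta}\Big|\int G_\theta\,d\mu-m(\theta)\Big|,
\]
and let $\hat\mu_u$ be the empirical measure of the coordinates of $u$.

\begin{lemma}\label{l:link}
We have $w=\sup_{u\in S_\alpha}\Delta(\hat\mu_u)$. If $\mu\ll\lambda$ and $\mu^n(S_\alpha)>\beta$, then $r\ge\Delta(\mu)$.
\end{lemma}

\begin{proof}
The pairs $(y,\theta)$ with $\theta\in A_{\alpha,y}$ are exactly the pairs $(G_\theta(u),\theta)$ with $u\in S_\alpha$. This gives the first claim. For the second, fix $\theta$. Since $\mu\ll\lambda$, the map $G_\theta$ has a density $\theta'$ under $\mu$. Then $P_{\theta'}(\theta\in A_{\alpha,Y})\ge\mu^n(S_\alpha)>\beta$ and $m(\theta')=\int G_\theta\,d\mu$.
\end{proof}

Each of our lower bounds applies this lemma with $\theta$ in a finite set $\Theta_0$ that does not depend on the DGE. For this reason they also cover general associations $a(Y_i,\theta,U_i)=0$, $i=1,\dots,n$, with independent identically distributed pairs $(Y_i,U_i)$, including pivotal ones. Indeed, for each $\theta$ we can realize the conditional law of $Y_i$ given $U_i$ as $G_\theta(U_i,U_i')$, with $U_i'$ an independent uniform variable. Delete from $S_\alpha\times[0,1]^n$ the null set on which the association fails for some $\theta\in\Theta_0$. The remaining set has probability at least $\alpha$, and its points satisfy $\theta\in A_{\alpha,G_\theta(u,u')}$ for all $\theta\in\Theta_0$. Nothing else about $S_\alpha$ will be used in the lower bounds.

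\section{Data generating equations and information}\label{s:lower}

The argument has two parts. A sample carries information about $\theta$, so many different data sets must be reachable from the same $u$ by varying $\theta$. Among so many data sets, one must have a sample mean far from its expectation.

For the second part we use a counting inequality. It is in the spirit of Sudakov minoration for random signs \citep{T14} and of \citet{BS07}, and we give a direct proof. Let $\xi=(\xi_1,\dots,\xi_k)$ consist of independent uniform signs.

\begin{lemma}\label{l:count}
Every finite nonempty $\mathcal T\subset\mathbb Z^k$ satisfies
$\log\#\mathcal T\le 3E\max_{t\in\mathcal T}\ip{\xi}{t}+k/10$.
\end{lemma}

\begin{proof}
We show more generally that, for any $a:\mathcal T\to\mathbb R$,
\begin{equation}\label{eq:count}
\log\sum_{t}e^{a(t)}\le E\max_t\{a(t)+3\ip{\xi}{t}\}+k/10 .
\end{equation}
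For $k=1$ put $M_\pm=\max_t\{a(t)\pm3t\}$ and $t_0=(M_+-M_-)/6$. Then
\[
a(t)\le\min(M_+-3t,\ M_-+3t)=\tfrac12(M_++M_-)-3|t-t_0|.
\]
The claim follows because $\sum_{t\in\mathbb Z}e^{-3|t-t_0|}\le(1+e^{-3})/(1-e^{-3})<e^{1/10}$.

For $k>1$ write $t=(t',z)$ and apply \eqref{eq:count} in dimension $k-1$ to $b(t')=\log\sum_ze^{a(t',z)}$. Bound each $b(t')$ by the case $k=1$, and move the expectation over $\xi_k$ outside the maximum over $t'$.
\end{proof}

\begin{proposition}\label{p:emp}
For all $k,d\ge1$ there is a finite $\Theta_0\subset\Theta$ with the following property. Let $\Delta_0$ be defined as $\Delta$, with $\theta$ restricted to $\Theta_0$. For every DGE, every $s>0$ and $V\sim\lambda^k$,
\[
P\Big(\Delta_0(\hat\mu_V)\ge\frac{k^{-1/d}}{100}-\frac{s+1/4}{\sqrt k}\Big)\ge1-e^{-2s^2}.
\]
\end{proposition}

\begin{proof}
Let $q=\lceil k^{1/d}\rceil$ and $\epsilon=1/(2q)\ge k^{-1/d}/4$. Divide $[0,1]^d$ into $N=q^d\ge k$ cubic blocks, and each block into $2^d$ cells of side $\epsilon$. Let $\sigma$ select one cell in each block. Let $\theta_\sigma$ be uniform on the union of the cubes of side $\epsilon/250$ concentric with the selected cells. These densities form $\Theta_0$. Put $Z_i^\sigma=\lfloor G_{\theta_\sigma}(V_i)/\epsilon\rfloor\in\mathbb Z^d$, coordinatewise. Almost surely
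\begin{equation}\label{eq:round}
|G_{\theta_\sigma}(V_i)-\epsilon Z^\sigma_i-(\epsilon/2,\dots,\epsilon/2)|\le\epsilon/500 .
\end{equation}

Now draw $\sigma$ uniformly and independently of $V$, and let $Z=(Z^\sigma_1,\dots,Z^\sigma_k)$. Whatever the DGE, $Z$ is an independent uniform sample of the selected cells. It reveals the selection in the visited blocks and nothing about the others. The expected number of visited blocks is at least $k-\binom k2/N\ge k/2$.

For $l\le d$, let $\mathcal T_l\subset\mathbb Z^k$ be the set of vectors $(Z^\sigma_{1,l},\dots,Z^\sigma_{k,l})$ obtained as $\sigma$ varies with $V$ fixed. Writing $I$ for mutual information and $H$ for entropy, we obtain
\[
\frac{kd\log2}{2}\le I(\sigma;Z)\le I(\sigma;Z,V)=I(\sigma;Z\mid V)\le H(Z\mid V)\le\sum_{l=1}^dE\log\#\mathcal T_l .
\]
Fix $l$ with $E\log\#\mathcal T_l\ge(k/2)\log2$, and let $f_\sigma$ be the $l$th coordinate of $G_{\theta_\sigma}$. With $\xi$ independent of $V$, Lemma~\ref{l:count} and \eqref{eq:round} give
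\[
E\max_\sigma\sum_{i}\xi_if_\sigma(V_i)\ge\epsilon k\Big(\frac{\log2}{6}-\frac1{30}-\frac1{500}\Big)\ge0.08\,\epsilon k .
\]

On the other hand, the symmetrization inequality gives
\[
E\max_\sigma\sum_i\xi_i\Big(f_\sigma(V_i)-\int f_\sigma\,d\lambda\Big)\le2kE\Delta_0(\hat\mu_V).
\]
The subtracted means lie in $[0,1]$, so they contribute at most $E(\sum_i\xi_i)_+\le\sqrt k/2$. Therefore
\[
E\Delta_0(\hat\mu_V)\ge0.04\,\epsilon-\frac1{4\sqrt k}\ge\frac{k^{-1/d}}{100}-\frac1{4\sqrt k}.
\]
Changing one $V_i$ changes $\Delta_0(\hat\mu_V)$ by at most $1/k$. McDiarmid's inequality completes the proof.
\end{proof}

Taking $k=n$ bounds the width. For the resolution we add the standard birthday argument: $n$ draws from a pool much larger than $n^2$ look like a fresh sample.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $n$ and $d$,
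\[
w_{n,d}\ge\frac{n^{-1/d}}{100}-\frac C{\sqrt n},\qquad r_{n,d}\ge cn^{-2/d}-\frac Cn .
\]
Moreover, both $w_{n,d}$ and $r_{n,d}$ are at least $c/\sqrt n$ for all large $n$.
\end{theorem}

\begin{proof}
Let $\eta=(\alpha-\beta)/3$ and choose $s$ with $e^{-2s^2}=\eta$. For $k=n$ the event in Proposition~\ref{p:emp} meets $S_\alpha$, because $\eta<\alpha$. Lemma~\ref{l:link} gives the first bound.

For the second take $k=\lceil n^2/\eta\rceil$. Partition $\calU$ into finitely many Borel sets, on each of which every $G_\theta$, $\theta\in\Theta_0$, oscillates by at most $k^{-1/2}$. Let $\lambda_v$ be $\lambda$ conditioned on the set containing $v$, and put $\mu_V=k^{-1}\sum_{i\le k}\lambda_{V_i}$. Almost surely $\mu_V\ll\lambda$ and $\Delta_0(\mu_V)\ge\Delta_0(\hat\mu_V)-k^{-1/2}$.

A draw from $\mu_V^n$ is obtained by choosing $n$ independent uniform indices $i$ and sampling from the corresponding $\lambda_{V_i}$. Given that the indices are distinct, and averaging over $V$, the result has law $\lambda^n$. Hence
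\[
E\mu_V^n(S_\alpha)\ge\alpha-\tbinom n2/k\ge\alpha-\eta.
\]
Since $\alpha-2\eta>\beta$, some $v$ in the event of Proposition~\ref{p:emp} has $\mu_v^n(S_\alpha)>\beta$. Lemma~\ref{l:link} now gives $r\ge k^{-1/d}/100-(s+5/4)k^{-1/2}$. The second bound follows from $k\ge n^2$ and $k^{-1/d}\ge(\eta/2)n^{-2/d}$.

For the last claim let $\theta$ be uniform, and let $f$ be the centered first coordinate of $G_\theta$. By the central limit theorem, $P(|\int f\,d\hat\mu_U|\le c/\sqrt n)<\alpha$ for small $c$ and large $n$, so $w\ge c/\sqrt n$. Next let $d\mu=(1+\kappa f/\sqrt n)\,d\lambda$ with $0<\kappa\le1$. The $\chi^2$ divergence of $\mu^n$ from $\lambda^n$ is at most $e^{\kappa^2/12}-1$. For small $\kappa$ this implies $\mu^n(S_\alpha)>\beta$, and hence $r\ge\kappa/(12\sqrt n)$.
\end{proof}

\section{Optimal inferential models and a fiducial distribution}\label{s:upper}

We order the cube along a Hilbert curve $\Psi:[0,1]\to[0,1]^d$, as is done in quasi-Monte Carlo sampling \citep{GC15,HO16}. This continuous map sends the $2^{dk}$ closed dyadic intervals of length $2^{-dk}$ onto the $2^{dk}$ closed dyadic cubes of side $2^{-k}$, one interval to each cube, for every $k$. Consequently it preserves Lebesgue measure, and almost every point has a unique preimage. Adjacent intervals go to touching cubes, so
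\begin{equation}\label{eq:holder}
|\Psi(s)-\Psi(t)|\le4|s-t|^{1/d}.
\end{equation}
For $d=1$ we take the identity. With $\lambda$ uniform on $(0,1)$, define
\begin{equation}\label{eq:hilbert}
F_\theta(t)=\int_0^t\theta(\Psi(s))\,ds,\qquad G_\theta(u)=\Psi(F_\theta^{-1}(u)),
\end{equation}
where $F_\theta^{-1}(u)=\inf\{t:F_\theta(t)\ge u\}$. Then $G_\theta$ has density $\theta$.

For a probability measure $\mu$ on $(0,1)$, let $p_j$ be its histogram density on the half-open dyadic intervals of length $2^{-j}$. Put $\chi_j(\mu)=\|p_j-1\|_{2}$, the norm being that of $L^2(\lambda)$, and put $d'=\max(d,2)$.

\begin{lemma}\label{l:haar}
For the DGE \eqref{eq:hilbert}, every $\mu$ and every $J\ge1$,
\begin{equation}\label{eq:haar}
\Delta(\mu)\le10\Big(2^{-J/d'}+\sum_{j=1}^J2^{-j/d'}\chi_j(\mu)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be a coordinate of some $G_\theta$, and let $o_I$ be its oscillation on an interval $I$. The oscillations of $F_\theta^{-1}$ on the dyadic intervals of length $2^{-j}$ sum to at most one. By \eqref{eq:holder} and concavity of $x^{2/d'}$, these intervals satisfy $2^{-j}\sum_Io_I^2\le16\cdot2^{-2j/d'}$.

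Let $f_j$ be obtained by averaging $f$ over each of them, so that $f_0=\int f\,d\lambda$. Then
\[
\Big|\int(f_j-f_{j-1})\,d\mu\Big|=\Big|\int(f_j-f_{j-1})(p_j-1)\,d\lambda\Big|\le\|f-f_{j-1}\|_2\,\chi_j\le4\sqrt2\,2^{-j/d'}\chi_j .
\]
At the last level, $\int|f-f_J|\,d\mu\le\sum_I\mu(I)o_I\le4\cdot2^{-J/d'}(1+\chi_J)$ by the Cauchy--Schwarz inequality. Adding these bounds proves the lemma.
\end{proof}

Our random sets have the form $\calS=\{u:T(u)\le T(U^\star)\}$, where $U^\star\sim\lambda^n$ and $T$ is a symmetric statistic. Then $\gamma$ is a p-value, so \eqref{eq:valid} holds. Also
\begin{equation}\label{eq:quant}
P(T(U)>q)\le1-\alpha\quad\text{implies}\quad S_\alpha\subset\{T\le q\}.
\end{equation}
For the resolution we use collision counts \citep{GR00} at many scales, following the multiscale approach to Wasserstein testing \citep{DNNR11,DLW17}.

\begin{theorem}\label{thm:upper}
There is a $C$, depending only on $\alpha$ and $\beta$, with the following property. For all $n\ge2$ and all $d$, the DGE \eqref{eq:hilbert} admits a random set satisfying the first bound below and a random set satisfying the second:
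\[
w\le C\begin{cases}n^{-1/2},&d=1,\\ n^{-1/2}\log n,&d=2,\\ n^{-1/d},&d\ge3,\end{cases}
\qquad
r\le C\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log^{3/2}n,&d=4,\\ n^{-2/d},&d\ge5.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Width.} If $T(u)\ge\Delta(\hat\mu_u)$ for all $u$, then $w\le ET(U)/(1-\alpha)$ by Lemma~\ref{l:link}, \eqref{eq:quant} and Markov's inequality. For $d=1$ every $G_\theta$ is monotone with values in $[0,1]$. We may therefore take for $T$ the Kolmogorov distance between $\hat\mu_u$ and $\lambda$, whose mean is $O(n^{-1/2})$. For $d\ge2$ take the right side of \eqref{eq:haar} at $\hat\mu_u$, with $J=\lceil\log_2n\rceil$. Since $E\chi_j(\hat\mu_U)^2\le2^j/n$,
\[
ET(U)\le10\Big(n^{-1/d}+n^{-1/2}\sum_{j\le J}2^{j(1/2-1/d)}\Big),
\]
which has the stated order.

\emph{Resolution.} Let $J=\lfloor2\log_2n\rfloor$. For $1\le j\le J$ put $\tau_j=2^{j/2}/n\in[1/n,1]$ and $\omega_j=\min(j,J+1-j)$. Define
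\[
Z_j(u)=\frac{2^j}{n(n-1)}\sum_{i\ne i'}1\{\lfloor2^ju_i\rfloor=\lfloor2^ju_{i'}\rfloor\}-1,\qquad T=\max_{j\le J}\frac{Z_j}{\omega_j\tau_j}.
\]
Under $\mu^n$ the U-statistic $Z_j$ has mean $x=\chi_j(\mu)^2$. Its kernel has variance at most $2^j(1+x)$. The conditional mean of the kernel given one argument has variance at most $\int(p_j-1)^2p_j\,d\lambda\le x+2^{j/2}x^{3/2}$. Hence
\begin{equation}\label{eq:var}
\Var Z_j\le\frac4n(x+2^{j/2}x^{3/2})+\frac4{n^2}2^j(1+x)\le4\tau_j^2+8\tau_jx+4\tau_jx^{3/2}.
\end{equation}
For $\mu=\lambda$, Chebyshev's inequality and $\sum_j\omega_j^{-2}<4$ give $P(T>q)\le16/q^2$. So \eqref{eq:quant} applies with $q=4/\sqrt{1-\alpha}$.

Let $R=\max\{2q,(64/\beta)^2\}$. If $x\ge R\omega_j\tau_j$, then \eqref{eq:var} gives $\Var Z_j\le16x^2/\sqrt R$. In that case $\mu^n(T\le q)\le\mu^n(Z_j\le x/2)\le\beta$. By Lemma~\ref{l:haar}, every $\mu$ with $\mu^n(S_\alpha)>\beta$ therefore satisfies
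\begin{equation}\label{eq:res}
\Delta(\mu)\le10\Big(2^{-J/d'}+\sqrt{R/n}\sum_{j\le J}\sqrt{\omega_j}\,2^{j(1/4-1/d')}\Big).
\end{equation}
The sum is bounded for $d\le3$ and is at most $J^{3/2}$ for $d=4$. For $d\ge5$ it is at most $n^{1/2-2/d}\sum_{i\ge0}\sqrt{i+1}\,2^{-i/20}$. Thus \eqref{eq:res} has the stated order.

Finally suppose $P_{\theta'}(\theta\in A_{\alpha,Y})>\beta$. Put $V_i=F_\theta(\Psi^{-1}(Y_i))$ if this lies in $(0,1)$, and $V_i=1/2$ otherwise. Almost surely $V_i$ is the only possible solution of $G_\theta(u)=Y_i$. Under $P_{\theta'}$, let $\mu$ be the law of $V_1$ and let $\pi$ be the probability that $G_\theta(V_1)\ne Y_1$. Then $\mu^n(S_\alpha)>\beta$ and $(1-\pi)^n>\beta$. It follows that
\[
|m(\theta')-m(\theta)|\le\pi+\Delta(\mu)\le n^{-1}\log(1/\beta)+\Delta(\mu),
\]
and \eqref{eq:res} completes the proof.
\end{proof}

The slow rates are not shared by fiducial inference from the same equation, provided a suitable version is used.

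\begin{example}\label{ex:fid}
For almost every $y$ the points $t_i=\Psi^{-1}(y_i)$ are distinct and lie in $(0,1)$. Label them increasingly. Equation \eqref{eq:hilbert} has a solution $\theta$ only if $u_1<\dots<u_n$. Conversely, for such $u$ we obtain a solution by taking $F_\theta$ piecewise linear with $F_\theta(t_i)=u_i$. We let it increase only on short intervals ending at the $t_i$ and on one short interval starting at $t_n$.

A version of the fiducial distribution is the law of this solution at $U^\star$, given $U_1^\star<\dots<U_n^\star$. If the intervals are short enough, $m(\theta)$ is within $1/n$ of $\sum_{i\le n}D_iy_i+D_{n+1}y_n$, where $D$ is uniform on the simplex. This is essentially the Bayesian bootstrap \citep{R81}. Chebyshev's inequality gives
\[
\fid\big(|m(\theta)-\bar y|>K/\sqrt n+2/n\big)\le d/(4K^2),\qquad K>0.
\]
The same construction shows that $\Theta_y(\calS)\ne\emptyset$ almost surely for the random sets of Theorem~\ref{thm:upper}, since they contain every permutation of $U^\star$. Thus their beliefs involve no conditioning, for almost every $y$.
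\end{example}

\section{The critical dimensions}\label{s:crit}

In the critical dimensions a single scale gives a bound of order $n^{-1/2}$ only. We show that the contributions of many scales accumulate. The first step is a tree of densities that no DGE can couple closely.

\begin{lemma}\label{l:tree}
There is $c_1\in(0,1/64]$, depending only on $d$, with the following property. Let $J\ge1$, and let $\epsilon_1,\dots,\epsilon_J$ be negative integer powers of $2$. Put
\[
a_j=c_1J^{-1/2}\epsilon_j,\qquad M_j=\lceil\exp(\epsilon_j^{-d}/16)\rceil,
\]
and assume $\epsilon_{j+1}\le a_j/2$ for $j<J$. Then there are densities $\theta_\sigma$, $\sigma\in\prod_{j}\{1,\dots,M_j\}$, all with the same mean, such that for every DGE
\[
\int|G_{\theta_\sigma}-G_{\theta_{\sigma'}}|\,d\lambda\ge a_j
\]
whenever $\sigma$ and $\sigma'$ first differ in position $j$.
\end{lemma}

\begin{proof}
For a cube $Q$ of side $\epsilon$, let $Q^+$ be the part where the first coordinate lies in the middle half of its range. Let $\varphi_Q$ be the distance to the complement of $Q^+$ in $\mathbb R^d$. Then $\int\varphi_Q=b\epsilon^{d+1}$ for some $b=b(d)\in(0,1]$. Put $c_1=b/64$, $s=1/(4\sqrt J)$ and $N_j=\epsilon_j^{-d}$.

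The root of the tree is the uniform density. A node at depth $j-1$ will be a density $p$ that is constant on the $N_j$ dyadic cubes of side $\epsilon_j$, with $\int p^2=(1+s^2)^{j-1}<9/8$. A child is obtained by choosing a sign for each such cube $Q$, and multiplying $p$ by $1\pm s$ on $Q^+$ and by $1\mp s$ on $Q\setminus Q^+$. This preserves the mass of each $Q$ and the mean, and the child has the form required at depth $j$.

By Chebyshev's inequality there are $N_j/2$ cubes on which $p\ge1/2$. The Varshamov--Gilbert bound provides $M_j$ sign patterns that pairwise differ on at least $N_j/8$ of these cubes. They define the children of $p$. The leaves are the $\theta_\sigma$.

For two children $p',p''$, let $\varphi=\sum_Q\pm\varphi_Q$. The sum is over the cubes where their signs differ, and each term has the sign of $p'-p''$ on $Q^+$. Then $\varphi$ is 1-Lipschitz and
\[
\int\varphi\,(p'-p'')\ge(N_j/8)\,s\,b\,\epsilon_j^{d+1}=2a_j.
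\]
Later steps preserve the masses of cubes of side $\epsilon_{j+1}$. They therefore change each of $\int\varphi p'$ and $\int\varphi p''$ by at most $\epsilon_{j+1}\le a_j/2$. So leaves below $p'$ and $p''$ satisfy $\int\{\varphi(G_{\theta_\sigma})-\varphi(G_{\theta_{\sigma'}})\}\,d\lambda\ge a_j$, and the claim follows.
\end{proof}

Fix such a tree, and consider IMs along a sequence $n\to\infty$. Let $f^{(n)}_{\sigma,l}$ be the centered $l$th coordinate of $G_{\theta_\sigma}$ for the DGE used at sample size $n$. Along a subsequence, the Gram matrices of these finitely many functions converge. The limit is the Gram matrix of vectors $x_{\sigma,l}$ spanning a Euclidean space $\HH$. Put $x_\sigma=(x_{\sigma,1},\dots,x_{\sigma,d})\in\HH^d$. For $d\le4$,
\begin{equation}\label{eq:sep}
\|x_\sigma\|\le1,\qquad\|x_\sigma-x_{\sigma'}\|\ge a_j\quad\text{if $\sigma,\sigma'$ first differ in position $j$.}
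\end{equation}
For $h\in\HH$ write $\|h\|_*=\max_{\sigma,l}|\ip{x_{\sigma,l}}{h}|$.

We use three standard facts about a finite centered Gaussian family $(X_t)$; see \citet{BLM13}.
\begin{itemize}
\item We have $\Var\max_tX_t\le\max_t\Var X_t$.
\item Increasing all the $L^2$ distances between the $X_t$ cannot decrease $E\max_tX_t$ (Sudakov--Fernique).
\item If $M$ of the variables are pairwise at $L^2$ distance at least $a$, then $E\max_tX_t\ge c_0a\sqrt{\log M}$, with $c_0>0$ universal (Sudakov).
\end{itemize}

\begin{theorem}\label{thm:two}
$\sqrt n\,w_{n,2}\to\infty$.
\end{theorem}

\begin{proof}
Otherwise there are $K<\infty$ and IMs with $\sqrt n\,w\le K$ along a sequence of $n$. Take a tree of depth $J$ and pass to the limit above. Let $W$ be standard Gaussian in $\HH$. Lemma~\ref{l:link} and the Lindeberg central limit theorem give $P(\|W\|_*\le K)\ge\alpha$. Since $\Var\|W\|_*\le1$, we get $E\|W\|_*\le K+\alpha^{-1/2}$. With independent copies $W_1,W_2$, the process $X_\sigma=\sum_{l=1}^2\ip{x_{\sigma,l}}{W_l}$ thus has $E\max_\sigma X_\sigma\le2(K+\alpha^{-1/2})$.

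Attach independent standard normal variables $\zeta$ to the nodes, and put $X'_\sigma=\frac12\sum_ja_j\zeta_{\sigma_1,\dots,\sigma_j}$. If $\sigma,\sigma'$ first differ in position $j$, then $E(X'_\sigma-X'_{\sigma'})^2=\frac12\sum_{i\ge j}a_i^2\le a_j^2$. Apply Sudakov--Fernique using \eqref{eq:sep}, and then choose the child with the largest $\zeta$ at each depth. This gives
\[
E\max_\sigma X_\sigma\ge E\max_\sigma X'_\sigma\ge\frac{c_0}2\sum_ja_j\sqrt{\log M_j}\ge\frac{c_0c_1}8\sqrt J,
\]
a contradiction for large $J$.
\end{proof}

For the resolution we need a random perturbation of $\lambda$ that moves some mean but cannot be detected. We use the second moment method of minimax testing \citep{IS03}. In the next lemma $h'$ is an independent copy of $h$.

\begin{lemma}\label{l:limit}
Suppose $\sqrt n\,r\le K$ along the sequence defining $\HH$, and let $\eta>0$. If a bounded random $h\in\HH$ satisfies $Ee^{\ip h{h'}}\le1+\eta^2$, then $P(\|h\|_*\le K)\ge\alpha-\beta-\eta$.
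\end{lemma}

\begin{proof}
Choose a basis of $\HH$ among the $x_{\sigma,l}$. Let $\Lambda_n$ be the linear map sending each basis vector to the corresponding $f^{(n)}_{\sigma,l}$. The functions $\Lambda_nh$ are centered and uniformly bounded. So $d\mu_h=(1+\Lambda_nh/\sqrt n)\,d\lambda$ is a probability measure for large $n$. The $\chi^2$ divergence of the mixture $E\mu_h^n$ from $\lambda^n$ is
\[
E\big(1+\ip{\Lambda_nh}{\Lambda_nh'}/n\big)^n-1\ \longrightarrow\ Ee^{\ip h{h'}}-1\le\eta^2 .
\]
Hence $\liminf E\mu_h^n(S_\alpha)\ge\alpha-\eta$. Also $\sqrt n\int f^{(n)}_{\sigma,l}\,d\mu_h\to\ip{x_{\sigma,l}}h$. If $\|h\|_*>K$, Lemma~\ref{l:link} therefore forces $\mu^n_h(S_\alpha)\le\beta$ for large $n$. Fatou's lemma gives $\alpha-\eta\le\beta+P(\|h\|_*\le K)$.
\end{proof}

A Gaussian perturbation may be detectable because its norm is large. We therefore keep only the part of it that is needed to choose a child.

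\begin{lemma}\label{l:node}
Let $\mathcal C$ consist of $M\ge2$ vectors in the unit ball of a Euclidean space, pairwise at distance at least $\delta>0$. There are a random $X\in\mathcal C$ and a vector $g=g(X)$ such that
\[
Ee^{\ip vg}\le e^{\|v\|^2/2}\ \text{ for all }v,\qquad\|g\|\le2\sqrt{\log M},\qquad E\big(c_0\delta\sqrt{\log M}-\ip Xg\big)_+\le3 .
\]
\end{lemma}

\begin{proof}
Let $W$ be standard Gaussian, and let $X_0$ maximize $\ip xW$ over $\mathcal C$. Obtain $X$ from $X_0$ by replacing every value of probability less than $M^{-2}$ by a fixed most likely value. Put $g=E(W\mid X)$.

Jensen's inequality gives the first property. Each value $v$ of $g$ has probability at least $M^{-2}$. Thus $M^{-2}e^{\|v\|^2}\le e^{\|v\|^2/2}$, which is the second property.

Applying the Cauchy--Schwarz inequality to each replaced value gives $E|\ip{X-X_0}W|\le M\cdot M^{-1}\cdot2=2$. The maximum $\ip{X_0}W$ has mean at least $c_0\delta\sqrt{\log M}$ and variance at most one. Hence $E(c_0\delta\sqrt{\log M}-\ip XW)_+\le3$. Conditioning on $X$ gives the third property.
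\end{proof}

We add these perturbations along a separated tree, a device from the theory of majorizing measures \citep{T14}.

\begin{lemma}\label{l:sum}
Let $d=4$, and suppose $\sqrt n\,r\le K$ along the sequence defining $\HH$. Let some of the $x_\sigma$ be the leaves of a tree of depth $L$ such that, for $1\le j\le L$:
\begin{enumerate}
\item[(i)] each node at depth $j-1$ has $e^{\ell_j}$ children, where $\ell_1\ge1$ and $\ell_{j}\ge16\ell_{j-1}$ for $j>1$;
\item[(ii)] leaves below different children of such a node are at distance at least $\delta_j>0$;
\item[(iii)] leaves below the same node at depth $j$ are at distance at most $c_0\delta_j/4$.
\end{enumerate}
Then $\Gamma=L^{-1/4}\sum_j\delta_j\ell_j^{1/4}$ is at most a constant $K'$ depending only on $K,\alpha,\beta$.
\end{lemma}

\begin{proof}
Let $\eta=(\alpha-\beta)/4$, and fix $\kappa\in(0,1]$ with $e^{16\kappa^4}\le1+\eta^2$. Represent each node by one leaf below it, and descend from the root. At step $j$, apply Lemma~\ref{l:node} with fresh randomness to the representatives of the current children. Call the result $(X_j,g_j)$, and move to the child represented by $X_j$. Put
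\[
t_j=\kappa(L\ell_j)^{-1/4},\qquad h_j=\sum_{i\le j}t_ig_i\in\HH^4,\qquad h_0=0 .
\]
By (i), $\sum_jt_j\le2$ and $\|h_j\|\le4\kappa L^{-1/4}\ell_j^{1/4}$. So both $t_j\|h_j\|$ and $t_j\|h_{j-1}\|$ are at most $4\kappa^2L^{-1/2}$.

Let $\zeta$ be independent and uniform on $[-1/2,1/2]^4$. The map $v\mapsto\zeta\cdot v=\sum_l\zeta_lv_l$ is a contraction from $\HH^4$ to $\HH$. We apply Lemma~\ref{l:limit} to $h=\zeta\cdot h_L$.

To check its hypothesis, let primes denote an independent copy and condition on $\zeta,\zeta'$. The bilinear form $[v,v']=\ip{\zeta\cdot v}{\zeta'\cdot v'}$ has norm at most one, and
\[
\ip h{h'}=\sum_{j=1}^L\big(t_j[g_j,h'_{j-1}]+t_j[h_j,g'_j]\big).
\]
Reveal $X_1,X_1',X_2,X_2',\dots$ in this order. By Lemma~\ref{l:node}, the exponential of each of the $2L$ terms has conditional mean at most $e^{8\kappa^4/L}$. Hence $Ee^{\ip h{h'}}\le e^{16\kappa^4}$, and Lemma~\ref{l:limit} yields
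\begin{equation}\label{eq:small}
P(\|h\|_*\le K)\ge3\eta .
\end{equation}

By (iii), $\ip{X_L}{g_j}\ge\ip{X_j}{g_j}-c_0\delta_j\sqrt{\ell_j}/2$. Multiply by $t_j$ and sum over $j$. The third property in Lemma~\ref{l:node} and Markov's inequality show that, with probability at least $1-\eta$,
\[
\ip{X_L}{h_L}\ge D:=c_0\kappa\Gamma/2-6/\eta .
\]
Suppose $D>0$. On this event some $l$, chosen without reference to $\zeta$, has $\ip{X_{L,l}}{h_{L,l}}\ge D/4$. Then $\ip{X_{L,l}}h$ is affine in $\zeta_l$ with slope at least $D/4$. It lies in $[-K,K]$ with conditional probability at most $8K/D$. Comparison with \eqref{eq:small} gives $3\eta\le\eta+8K/D$. So $D\le4K/\eta$ in all cases, which bounds $\Gamma$.
\end{proof}

The tree of Lemma~\ref{l:tree} need not satisfy (iii), because a DGE may couple nearby densities badly. We enforce (iii) by pruning.

\begin{theorem}\label{thm:four}
$\sqrt n\,r_{n,4}\to\infty$.
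\end{theorem}

\begin{proof}
Otherwise there are $K<\infty$ and IMs with $\sqrt n\,r\le K$ along a sequence of $n$. Let $K'$ be as in Lemma~\ref{l:sum}. For $L=1$ condition (iii) is automatic. So, for any tree from Lemma~\ref{l:tree}, a $\delta$-separated subset of the $x_\sigma$ has at most $B(\delta)=\max\{2,\exp((K'/\delta)^4)\}$ elements. Using a maximal separated subset, we obtain a partition $\mathcal P_j$ of the leaves into at most $B_j=B(c_0a_j/8)$ classes of diameter at most $c_0a_j/4$. The number $B_j$ depends only on $K'$, $J$ and $\epsilon_j$.

Fix $J$ and write $\ell_j=\log\lceil\sqrt{M_j}\,\rceil$. Choose $\epsilon_1,\epsilon_2,\dots,\epsilon_J$ successively, so small that Lemma~\ref{l:tree} applies and
\[
\ell_1\ge1,\qquad\ell_j\ge16\ell_{j-1},\qquad\sqrt{M_j}\ge B_1\cdots B_{j-1}\qquad(j>1).
\]
Form this tree and pass to the limit $\HH$.

We prune for $j=J,J-1,\dots,1$. Before step $j$, the surviving leaves below any node at depth $j$ lie in a single class of each of $\mathcal P_1,\dots,\mathcal P_j$. This is trivial for $j=J$. The children of a node at depth $j-1$ thus fall into at most $B_1\cdots B_{j-1}$ types, according to their classes in $\mathcal P_1,\dots,\mathcal P_{j-1}$. Keep $\lceil\sqrt{M_j}\,\rceil$ children of one type. This establishes the same property at depth $j-1$.

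The pruned tree satisfies (i)--(iii) with $L=J$ and $\delta_j=a_j$. Since $\ell_j\ge\epsilon_j^{-4}/32$, Lemma~\ref{l:sum} gives
\[
K'\ge J^{-1/4}\sum_{j=1}^Ja_j\ell_j^{1/4}\ge32^{-1/4}c_1J^{1/4}.
\]
This is false for large $J$.
\end{proof}

\section{Discussion}\label{s:disc}

A confidence set must cover each $\theta$ with probability $\alpha$. A principal assertion does more: on the single event $\{U\in S_\alpha\}$ it covers every $\theta$ from the data $G_\theta(U)$. Theorem~\ref{thm:main} gives the cost of this extra property for a nonparametric mean. By Example~\ref{ex:fid}, a fiducial distribution from the same DGE can concentrate at rate $n^{-1/2}$. The gap between belief and fiducial probability studied by \citet{CH22} can therefore be a gap in the rate of convergence.

The lower bounds pass to the distribution function. The Kolmogorov distance between two laws on $[0,1]^d$ is at least the distance between their means. In particular, for $d\ge2$ no IM of our type has principal assertions inside a band of order $n^{-1/2}$ around the empirical distribution function.

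The restrictions matter. The lower bounds do not apply to associations that act on the whole sample at once, or to random sets that depend on the parameter. Both devices can reproduce general CCs, as recalled in the introduction. Our results show that for $d\ge4$ some such departure is necessary for root-$n$ resolution. The bounds are also worst-case statements over all densities, and the unfavorable densities depend on $n$. We make no claim about a fixed true density or about smoothness classes.

Two questions remain open. We have not found the exact growth of $\sqrt n\,w_{n,2}$ and $\sqrt n\,r_{n,4}$. We have also not found the best order of $\sup_y\operatorname{diam}m(A_{\alpha,y})$, which allows centering at any estimator. For $\alpha>\beta=1/2$ this quantity lies between $r$ and $2w$. Its best order for $d\ge5$ is therefore between $n^{-2/d}$ and $n^{-1/d}$.

\end{document}
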